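\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\products}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\nil}{\langle\rangle}
\newcommand{\HB}{\hfill$\Box$}

\title{Mixed Nash Equilibria of Social Network Games\\ on Simple Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the social network games with obligatory product selection of Apt and Simon, each agent must adopt a product and gains from agreeing with its neighbours. On a simple cycle a pure Nash equilibrium may fail to exist, and its existence can be decided in polynomial time.

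We show that finding a mixed Nash equilibrium on a simple cycle is PPAD-complete, even if all weights equal $1$ and the network uses only three threshold values.

We also determine the cost of approximation on simple cycles. With $m$ products, an $\eps$-well-supported equilibrium can be found in time $m^{O(1/\eps)}$ and an $\eps$-Nash equilibrium in time $m^{O(1/\sqrt{\eps})}$, up to a factor polynomial in the input size. Assuming the Exponential Time Hypothesis for PPAD, the power of $1/\eps$ cannot be lowered in either exponent. The underlying bounds on the support sizes are unconditionally tight up to constant factors.
\end{abstract}

\section{Introduction}

Threshold models describe how the choices of an agent's acquaintances affect its own. In the model of Apt and Markakis \cite{AM11} the agents are the nodes of a weighted directed graph and choose between several products. Apt and Simon \cite{AS13} studied the games that arise when every agent has to choose one. The payoff of an agent is then the total weight of the neighbours who made the same choice, minus its threshold for the chosen product.

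Their results separate simple cycles from arbitrary graphs. A pure Nash equilibrium can be absent already on a cycle with three nodes. However, its existence is decidable in polynomial time on simple cycles, while in general the problem is NP-complete. Conditions that guarantee pure equilibria on cycles were later given in \cite{ASW22}. When there is no pure equilibrium the agents have to randomize, and we ask whether cycles then remain easy. The question is specific to obligatory selection: if the agents may abstain, as in \cite{SA15}, then universal abstention is an equilibrium on every cycle.

One may expect a positive answer. Each agent observes a single other agent and only wishes to copy it, subject to private costs. We prove that finding a mixed equilibrium is nevertheless PPAD-complete, even with unit weights and three threshold values.

We then consider the two standard notions of approximation. In an $\eps$-well-supported equilibrium every product in use is within $\eps$ of a best response. In an $\eps$-Nash equilibrium this is required only on average. Our results for a simple cycle with $m$ products and description length $N$ are as follows, where $\delta>0$ is arbitrary. The last row assumes the Exponential Time Hypothesis (ETH) for PPAD of \cite{BPR16}.

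\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $\eps$-well-supported & $\eps$-Nash\\ \hline
support size needed in the worst case & $\Theta(1/\eps)$ & $\Theta(1/\sqrt{\eps})$\\
achievable time & $m^{O(1/\eps)}N^{O(1)}$ & $m^{O(1/\sqrt{\eps})}N^{O(1)}$\\
time excluded by ETH for PPAD & $N^{O((1/\eps)^{1-\delta})}$ & $N^{O((1/\eps)^{1/2-\delta})}$
\end{tabular}
\end{center}

\noindent
The known conversion of the second notion into the first \cite{DGP09,CDT09} turns an error $\eps$ into $O(\sqrt{\eps})$. For these games, under the stated hypothesis, this loss corresponds to an actual difference in complexity.

The closest earlier hardness results concern games with freely chosen payoff matrices. Two-player games are PPAD-complete \cite{CDT09}, also when one of the two players only wishes to imitate the other \cite{MT10}. So are polymatrix games on trees and paths with a constant number of strategies \cite{DFS20}, whereas games on paths and cycles with two strategies per player are easy \cite{EGG06}. These hardness proofs store a computation in the payoff matrices. In our hard instances \emph{every} player is an imitator, so only the thresholds and the product sets can carry information.

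As for approximation, enumerating strategies of small support goes back to \cite{LMM03}. For two-player games of constant sparsity it gives the exponent $O(1/\eps^2)$ \cite{Bar15}. Rubinstein \cite{Rub16} derived from ETH for PPAD a quasi-polynomial lower bound for general two-player games, and Golowich \cite{Gol26} obtained fine-grained lower bounds assuming in addition the PCP conjecture for PPAD. We do not need the latter conjecture.

Our lower bounds rest on the observation that the \emph{support} of a mixed strategy can serve as a memory. It is passed around the cycle and each node applies one rewriting rule to it. A support of size $2k+1$ turns out to suffice for solving a $k$-dimensional Sperner problem given by a branching program. The $1/\sqrt{\eps}$ upper bound comes from thinning out an exact equilibrium so that each player uses at most two suboptimal products, each with small probability and small regret.

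\section{Preliminaries}

\subsection{Social network games}

We recall the definitions of \cite{AS13} for the only graphs that we need. By a \bfe{network} we mean a simple cycle $1\to2\to\dots\to n\to1$, where $n\ge2$, together with
\begin{itemize}
\item a weight $w_i\in[0,1]$ on the edge that enters node $i$,
\item a set $\products$ of $m\ge2$ \bfe{products} and a non-empty set $P(i)\subseteq\products$ for each node $i$,
\item a \bfe{threshold} $\theta(i,t)\in(0,1]$ for each node $i$ and each $t\in P(i)$.
\end{itemize}
Node indices are taken modulo $n$. In algorithmic statements all numbers are rational and $N$ is the length of the input. We call a network \bfe{plain} if all its weights equal $1$ and its thresholds take at most three values.

In the associated game the players are the nodes. Player $i$ selects $t\in P(i)$ and receives $w_i-\theta(i,t)$ if player $i-1$ also selects $t$, and $-\theta(i,t)$ otherwise.

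\subsection{Mixed equilibria}

A \bfe{mixed strategy} $x_i$ of player $i$ is a probability distribution on $P(i)$, extended by zero to $\products$. Its \bfe{support} is the set of products of positive probability. If player $i-1$ uses $y$, then the payoff and the \bfe{regret} of a product $t\in P(i)$ are
\[
p_i(t,y):=w_i\,y(t)-\theta(i,t),\qquad r_i(t,y):=\max_{t'\in P(i)}p_i(t',y)-p_i(t,y).
\]
Regrets lie in $[0,2]$. If each entry of $y$ changes by at most $\alpha$, then each regret changes by at most $2\alpha$. We call $x=(x_1,\dots,x_n)$
\begin{itemize}
\item an \bfe{$\eps$-well-supported equilibrium} if $r_i(t,x_{i-1})\le\eps$ whenever $x_i(t)>0$,
\item an \bfe{$\eps$-Nash equilibrium} if $\sum_t x_i(t)\,r_i(t,x_{i-1})\le\eps$ for all $i$.
\end{itemize}
For $\eps=0$ both notions define a \bfe{mixed Nash equilibrium}, which exists by Nash's theorem. The following conversion is standard \cite{DGP09,CDT09}.

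\begin{lemma}\label{lem:convert}
Let $0<\alpha<1$. An $\alpha^2$-Nash equilibrium can be turned in polynomial time into a $3\alpha$-well-supported equilibrium, without enlarging any support.
\end{lemma}
\begin{proof}
For each player the products with regret above $\alpha$ have total probability at most $\alpha$. Delete them and renormalize, for all players simultaneously. Each probability changes by at most $\alpha$, so the remaining products have regret at most $\alpha+2\alpha$.
\end{proof}

\subsection{The class PPAD}

An instance of END-OF-LINE consists of two Boolean circuits $\Succ,\Pred:\{0,1\}^\ell\to\{0,1\}^\ell$ of fan-in two. We denote by $g$ their total number of gates, inputs included. They define a graph with an arc $u\to v$ whenever $u\ne v$, $\Succ(u)=v$ and $\Pred(v)=u$. The all-zero vertex $0$ is required to have an outgoing arc and no incoming arc. The task is to find an \bfe{end}, that is, a vertex other than $0$ that is incident with exactly one arc. PPAD \cite{Pap94} is the class of search problems that reduce to this one in polynomial time.

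\bfe{ETH for PPAD} \cite{BPR16,Rub16} asserts that END-OF-LINE requires time $2^{\tilde\Omega(g)}$. We use only the consequence that for no $\delta>0$ can it be solved in time $2^{O(g^{1-\delta})}$.

\section{Nash equilibria}\label{sec:exact}

We begin by noting how far the method of \cite{AS13} extends. Suppose that each player has a list of at most $C$ objects and that a relation between each two consecutive lists is given. By composing these relations, as in the algorithm of \cite{AS13} for simple cycles, one finds in time $nC^{O(1)}$ a choice of one object per player that satisfies all $n$ relations, if there is one. We call this procedure the \bfe{cyclic search}.

\begin{lemma}\label{lem:few}
A mixed Nash equilibrium can be found in time $2^{O(m)}N^{O(1)}$.
\end{lemma}
\begin{proof}
List for player $i$ the non-empty subsets of $P(i)$. Relate $S\subseteq P(i-1)$ to $S'\subseteq P(i)$ if there is a distribution on $S$ against which all products in $S'$ have regret $0$. This is a linear feasibility problem. The supports of an equilibrium satisfy these relations. Conversely, the distributions that witness a solution of the cyclic search form an equilibrium.
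\end{proof}

So the problem is easy when there are few products. In this section we show that in general it is not.

\begin{theorem}\label{thm:ppad}
Finding a mixed Nash equilibrium of a social network game on a simple cycle is PPAD-complete. It is PPAD-hard already to find a $(180n)^{-2}$-Nash equilibrium of a plain network with $n$ nodes.
\end{theorem}

The proof needs three constructions. We first make the nodes execute rewriting rules. Next we use such rules to solve a Sperner problem. Finally we produce hard Sperner problems of a prescribed dimension. The control of the dimension will be needed in Section~\ref{sec:approx}.

\subsection{Cycles as programs}

Fix a set $\products$ of products and an integer $K\ge2$. A \bfe{rule} is either
\begin{itemize}
\item a \bfe{merge} $U\Rightarrow d$, where $U\subseteq\products$ and $d\in\products\setminus U$, or
\item a \bfe{reaction} $a+b\Rightarrow d$, where $a,b,d$ are distinct products.
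\end{itemize}
We call $d$ the \bfe{result} of the rule. A \bfe{$K$-program} is a sequence of $n\ge2$ rules, the last of which is a merge with $|\products\setminus U|\le K$. A \bfe{run} of it is a sequence of non-empty sets $S_0,S_1,\dots,S_n\subseteq\products$ with $S_0=S_n$ such that for each $i\ge1$, where $d$ is the result of rule $i$:
\begin{enumerate}[({R}1)]
\item $S_i\subseteq S_{i-1}\cup\{d\}$;
\item if rule $i$ is $U\Rightarrow d$, then $S_i\cap U=\emptyset$, and $d\in S_i\setminus S_{i-1}$ implies $S_{i-1}\cap U\neq\emptyset$;
\item if rule $i$ is $a+b\Rightarrow d$, then $\{a,b\}\not\subseteq S_i$, and $d\in S_i\setminus S_{i-1}$ implies $\{a,b\}\subseteq S_{i-1}$.
\end{enumerate}
We say that the products in $S_i$ are \bfe{present} after rule $i$ and that a product in $S_i\setminus S_{i-1}$ \bfe{appears} at rule $i$. If sets of products are viewed as simplices, then a merge identifies vertices, and a reaction with a fresh result $d$ subdivides the edge $ab$ by the vertex $d$.

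Let $\eta:=1/(6K)$. The \bfe{network of a $K$-program} has one node for each rule and all weights equal to $1$. For a merge $U\Rightarrow d$ we put $P(i):=\products\setminus U$, and for a reaction $P(i):=\products$. The thresholds are
\[
\theta(i,t):=\begin{cases}
\eta&\text{if $t$ is the result of rule $i$,}\\
\frac23+\eta&\text{if rule $i$ is $a+b\Rightarrow d$ and $t\in\{a,b\}$,}\\
2\eta&\text{otherwise.}
\end{cases}
\]
This network is plain.

\begin{lemma}\label{lem:run}
Let $0\le\eps<1/(6K)$. The supports of each $\eps$-well-supported equilibrium of the network of a $K$-program form a run of this program.
\end{lemma}
\begin{proof}
Let $S_i$ be the support of $x_i$ and let $S_0:=S_n$. We verify (R1)--(R3) and $|S_i|\le K$ by induction on $i$. The form of the last rule gives $|S_0|\le K$.

Consider rule $i$, with result $d$. Put $y:=x_{i-1}$ and $c(t):=\theta(i,t)-\eta$. Comparing a product $t\in S_i$ with $d$ we get
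\[
y(t)\ge c(t)+y(d)-\eps\ge c(t)-\eps .
\]
For $t\ne d$ the last expression is positive, which proves (R1). For a merge, $S_i\cap U=\emptyset$ by the choice of $P(i)$. For a reaction, $\{a,b\}\subseteq S_i$ would give $y(a)+y(b)\ge\frac43-2\eps>1$.

If $d$ does not appear, then $S_i\subseteq S_{i-1}$ and we are done. So suppose that it does. Then $y(d)=0$ and $d$ has regret at most $\eps$, so $y(t)\le c(t)+\eps$ for all $t\in P(i)$. If the implication in (R2) or (R3) failed, then $S_{i-1}$ would be a subset of $P(i)$ containing at most one product with $c(t)=\frac23$. This would yield
\[
1=\sum_{t\in S_{i-1}}y(t)\le\tfrac23+K(\eta+\eps)<1 .
\]
Hence the implication holds. Consequently some product of $S_{i-1}$ is missing from $S_i$, and so $|S_i|\le|S_{i-1}|\le K$.
\end{proof}

\begin{example}\label{ex:full}
Take $n=K+1$ products $t_1,\dots,t_n$, indexed modulo $n$, and let rule $i$ be $\{t_i\}\Rightarrow t_{i-1}$. For $K=2$ the resulting network is, up to renaming, an instance of the three-node cycle without a pure equilibrium from \cite{AS13}.

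Consider a run and suppose that $t_j\in S_i$. The product $t_j$ is not in $S_j$ and can appear only at rule $j+1$. So it belongs to all of $S_{j+1},S_{j+2},\dots,S_i$, and by (R2) we have $t_{j+1}\in S_j$. The same argument applied to $t_{j+1}\in S_j$ shows that $t_{j+1}$ belongs to all the sets except $S_{j+1}$, and that $t_{j+2}\in S_{j+1}$. Continuing around the cycle we obtain $S_i=P(i)$ for all $i$.

So if $\eps<1/(6K)$, then in each $\eps$-well-supported equilibrium every player uses $K$ products. By Lemma~\ref{lem:convert} the same holds for each $\eps$-Nash equilibrium with $\eps<(18K)^{-2}$.
\HB
\end{example}

\subsection{Sperner problems}

Consider a box $Q=\prod_{j=1}^k\{0,\dots,M_j\}$, where all $M_j\ge1$. A \bfe{cell} is a subset of $Q$ of the form $\prod_j\{a_j,a_j+1\}$. A \bfe{sign map} is a function $\lambda:Q\to\{0,1\}^k$ such that $\lambda_j(z)=0$ when $z_j=0$ and $\lambda_j(z)=1$ when $z_j=M_j$. A cell is \bfe{balanced} if no $\lambda_j$ is constant on it. Finding a balanced cell is the variant of Sperner's problem used in \cite{DSZ21,DFHM22}.

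The \bfe{colour} $\chi(z)$ is the least $j$ with $\lambda_j(z)=1$, or $k+1$ if there is no such $j$. A cell that contains all $k+1$ colours is balanced. Moreover,
\begin{equation}\label{eq:colour}
\chi(z)=j\le k\ \text{ implies }\ z_j>0,\qquad
\chi(z)=k+1\ \text{ implies }\ z_j<M_j\text{ for all }j .
\end{equation}

A \bfe{branching program} over $Q$ is a directed acyclic graph of states with a start state. Each \bfe{inner} state $q$ asks for a coordinate $j(q)$ of the input and on the answer $a\in\{0,\dots,M_{j(q)}\}$ passes to the state $\nxt(q,a)$. Each \bfe{terminal} state carries an output.

The next lemma is the main step of the proof.

\begin{lemma}\label{lem:sperner}
Let $B$ be a branching program that computes the colours of a sign map on a $k$-dimensional box. In time polynomial in the size of $B$ and in $\sum_jM_j$ one can construct a $(2k+1)$-program such that from each of its runs a balanced cell can be computed in polynomial time.
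\end{lemma}
\begin{proof}
The run will evaluate a branching program on an input that may change during the evaluation, so we first protect $B$ against this. Call a path from the start state to a terminal state \bfe{drifting} if for each $j$ the answers for coordinate $j$ along it are non-decreasing and take at most two values.

Let $B'$ be the branching program that works in at most $k+1$ rounds. In each round it reads all coordinates and adds them up, runs $B$, and again reads all coordinates and adds them up. If the two sums agree, it stops with the output of $B$. Otherwise it begins the next round, or outputs $1$ if no round is left. (This is the `double collect' idea from atomic snapshots \cite{AAD93}.) The size of $B'$ is polynomial. Denote its start state by $q_0$ and let it have one terminal state $\gamma_h$ for each colour $h\in\{1,\dots,k+1\}$.

\begin{property}\label{prop:drift}
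If a drifting path of $B'$ ends in $\gamma_h$, then $h=\chi(z)$ for a point $z$ such that each $z_j$ occurs on this path as an answer for coordinate $j$.
\end{property}
\begin{proof}
If the two sums of a round differ, then the answer for some coordinate increased during this round. This happens at most once for each coordinate, so in some round the sums agree. By monotonicity, all answers for a given coordinate in that round are equal. They form the required point.
\end{proof}

We now define the $(2k+1)$-program. Its products are the $2k+1$ \bfe{base products} $L_1,\dots,L_{k+1}$, $H_1,\dots,H_k$, the \bfe{$j$-marks} $(j,a)$ for $1\le j\le k$ and $0\le a\le M_j$, and the states of $B'$. The rules come in four stages.
\begin{enumerate}
\item The merges $\{L_j\}\Rightarrow(j,0)$ and $\{H_j\}\Rightarrow(j,M_j)$ for $j=1,\dots,k$, and $\{L_{k+1}\}\Rightarrow q_0$.
\item For each $j$, the reactions $(j,a-1)+(j,M_j)\Rightarrow(j,a)$ for $a=1,\dots,M_j-1$, in this order.
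\item For each inner state $q$, in a topological order, the \bfe{block} of reactions
\[
q+(j(q),a)\Rightarrow\nxt(q,a)\qquad\text{for }a=0,\dots,M_{j(q)},\text{ in this order.}
\]
\item The merges $\{\text{all $j$-marks}\}\Rightarrow L_{j+1}$ and $\{\gamma_{j+1}\}\Rightarrow H_j$ for $j=1,\dots,k$, followed by the final merge $\{\text{all non-base products}\}\Rightarrow L_1$.
\end{enumerate}

Fix a run. Let $A:=S_0=S_n$, which is a non-empty set of base products. Let $X$ and $Y$ be the sets present after stages 2 and 3, respectively. No mark appears after stage 2, so each mark in $Y$ is in $X$.

\begin{property}\label{prop:marks}
For each $j$ there is $a<M_j$ such that the $j$-marks in $X$ are among $(j,a)$ and $(j,a+1)$. Further, let $(j,e)\in X$. If $e>0$, then $H_j\in A$, and if $e<M_j$, then $L_j\in A$.
\end{property}
\begin{proof}
We claim that after the reaction with result $(j,a)$ the values of the present $j$-marks are contained in an edge of the path $0,1,\dots,a,M_j$. After stage 1 this holds with $a=0$. If $(j,a)$ appears, then by (R3) the previous values were $a-1$ and $M_j$, and at least one of them is now absent. If it does not appear, then the set of values does not grow and differs from $\{a-1,M_j\}$. In both cases the claim is preserved, and for $a=M_j-1$ it is the first assertion.

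The mark $(j,0)$ can appear only if $L_j\in A$, and $(j,M_j)$ only if $H_j\in A$. Any other mark $(j,e)$ can appear only if $(j,e-1)$ and $(j,M_j)$ are present. So the second assertion follows by induction on $e$.
\end{proof}

\begin{property}\label{prop:states}
\mbox{}
\begin{enumerate}[(i)]
\item If $Y$ contains a state, then $L_{k+1}\in A$.
\item If $Y$ contains an inner state $q$, then it contains no $j(q)$-mark.
\item If $\gamma_h\in Y$, then $\chi(z)=h$ for a point $z$ such that $(j,z_j)\in X$ for all $j$.
\end{enumerate}
\end{property}
\begin{proof}
The only state that can be in $X$ is $q_0$, and it is there only if $L_{k+1}\in A$. In stage 3 a state appears only if another one is present. This proves (i).

By the topological order, an inner state $q$ cannot appear once its block has begun. So if $q$ is present at some moment in or after its block, then it was present after every reaction $q+(j(q),a)\Rightarrow\nxt(q,a)$ carried out up to that moment. By (R3) the marks of these reactions are then absent, and they stay absent. This proves (ii).

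For (iii), take a reaction $q+(j,a)\Rightarrow\gamma_h$ at which $\gamma_h$ appeared. Both $q$ and $(j,a)$ were present just before it. If $q\notin X$, take an earlier reaction at which $q$ appeared, and so on. This yields a path of $B'$ from $q_0$ to $\gamma_h$ whose answers are marks from $X$. Consider the reaction that corresponds to an answer $a$ for coordinate $j$. By the previous paragraph, all marks $(j,a')$ with $a'<a$ are absent from that moment on, so the later answers for coordinate $j$ are at least $a$. By Property~\ref{prop:marks} the path is therefore drifting, and Property~\ref{prop:drift} applies.
\end{proof}

Combining Property~\ref{prop:states}(iii) with (\ref{eq:colour}), Property~\ref{prop:marks} and Property~\ref{prop:states}(i) we get
\begin{equation}\label{eq:back}
\gamma_j\in Y\ \text{ implies }\ H_j\in A\quad(j\le k),\qquad
\gamma_{k+1}\in Y\ \text{ implies }\ L_1,\dots,L_{k+1}\in A .
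\end{equation}
Stage 1 removes all base products and only stage 4 can restore them. So (R2), applied to stage 4, gives for $j=1,\dots,k$:
\begin{enumerate}[(a)]
\item if $L_{j+1}\in A$, then $Y$ contains a $j$-mark;
\item if $H_j\in A$, then $\gamma_{j+1}\in Y$;
\item if $L_1\in A$, then $Y$ contains $\gamma_1$ or an inner state.
\end{enumerate}
For (c) note that the marks and the other terminal states are removed before the final merge.

We claim that $L_1,\dots,L_{k+1}\in A$. If some $H_j$ is in $A$, then alternating (b) and (\ref{eq:back}) leads to $\gamma_{k+1}\in Y$ and hence to the claim. Suppose now that no $H_j$ is in $A$. By (a) and Property~\ref{prop:marks}, $L_{j+1}\in A$ then implies $L_j\in A$. As $A$ is non-empty, $L_1\in A$. By (c) and Property~\ref{prop:states}(i) we get $L_{k+1}\in A$, and the claim follows again.

By the claim and (a), $Y$ contains a $j$-mark for every $j$. So by Property~\ref{prop:states}(ii) it contains no inner state, and by (c) it contains $\gamma_1$. Alternating (\ref{eq:back}) and (b) we conclude that it contains all of $\gamma_1,\dots,\gamma_{k+1}$.

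By Property~\ref{prop:marks} we can read off from $X$ a cell that contains every point $z$ with $(j,z_j)\in X$ for all $j$. By Property~\ref{prop:states}(iii) this cell contains all colours, so it is balanced.
\end{proof}

\subsection{Hard instances}

It remains to encode END-OF-LINE by a sign map with a small branching program. The next lemma combines three known ideas: storing computations in the vertex names \cite{Rub16}, drawing the graph in the plane \cite{CD09}, and folding the plane into a box of higher dimension \cite{CDT09}. The use of the last two for sign maps is indicated in \cite[Remark 3]{DFHM22}. We include a proof since we need simultaneous bounds on the dimension, the side lengths and the work space.

\begin{lemma}\label{lem:hard}
Consider an instance of END-OF-LINE with $g$ gates and an integer $1\le\kappa\le g$. In time $g^{O(1)}2^{O(g/\kappa)}$ one can construct a branching program for the colours of a sign map on a box of dimension $2\kappa+2$ with sides $2^{O(g/\kappa)}$, such that from each balanced cell an end can be computed in time $g^{O(1)}$.
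\end{lemma}
\begin{proof}
\emph{Step 1: a graph computable in logarithmic space.}
Let $\tau(u)$ consist of $u$ followed by the values of all gates, in topological order, in the evaluations of $\Succ(u)$, $\Pred(\Succ(u))$, $\Pred(u)$ and $\Succ(\Pred(u))$. Its length is $T=O(g)$ and the arcs incident with $u$ can be read off from it. Below, `logarithmic space' means work space $O(\log g)$ with read-only access to the circuits and to $\tau(0)$. Given $v$ and a string $\beta$, one can test in logarithmic space, gate by gate, whether $\beta$ is a prefix of $\tau(v)$, and if it is a proper prefix, compute the next bit.

Form a new graph on the pairs of binary strings of length at most $T$, and write $\nil$ for the empty string. For each arc $u\to v$ it has the following path, and it has no other arcs. The path starts at $(\tau(u),\nil)$ and appends the bits of $\tau(v)$ one by one to the second component. Then it deletes the bits of the first component one by one from the right. Finally it passes from $(\nil,\tau(v))$ to $(\tau(v),\nil)$.

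An interior vertex of this path has a non-empty second component. Further, its first component is $\tau(u)$ or its second component is $\tau(v)$, and either of these determines the arc $u\to v$. So the paths are internally disjoint, and the successor and the predecessor of a vertex, if any, are computable in logarithmic space. The vertices incident with exactly one arc are $(\tau(0),\nil)$ and the pairs $(\tau(u),\nil)$ with $u$ an end.

Encode the pairs by strings of length $2T+2$, padding each component by $10\dots0$, and treat the unused strings as isolated vertices. Add to each string, bitwise modulo $2$, the code of $(\tau(0),\nil)$. We obtain a graph on $\{0,\dots,W-1\}$, where $W=2^{O(g)}$, in which $0$ has only an outgoing arc and whose ends yield the original ends. From now on we work with this graph.

\medskip\noindent
\emph{Step 2: a sign map in the plane.}
Divide $[0,W]^2$ into unit \bfe{tiles}, with rows and columns numbered from $0$, starting at the bottom left. For each arc $u\to v$ send one unit of flow from the diagonal tile $(u,u)$ along row $u$ to column $v$, and then along column $v$ to the tile $(v,v)$. Send one more unit into the tile $(0,0)$ through its left side. Row $u$ is used only by the arc that leaves $u$, and column $v$ only by the arc that enters $v$. So at most one unit crosses each side of a tile. The net outflow of a tile is zero, except for the diagonal tiles of the ends, which we call \bfe{special}.

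We define a function $\varphi:[0,W]^2\to\mathbb{R}/\mathbb{Z}$. It is $0$ at the corners of the tiles and changes linearly along their sides. Going up a vertical side it grows by the signed rightward flow through this side. Going right along a horizontal side it grows by the signed downward flow. Thus its total growth counterclockwise around a tile is the net outflow. On the boundary of a non-special tile it therefore lifts to a real-valued function, which we extend bilinearly to the tile. Both partial derivatives of the extension are at most $1$ in absolute value. In the interior of the special tiles we put $\varphi:=0$.

On the tile $(0,0)$ the flow passes from left to right, so there $\varphi$ equals the height of the point modulo $1$. On the boundary of $[0,W]^2$ we have $\varphi=0$, except on the left side of this tile.

Restrict $\varphi$ to the grid of mesh $\frac18$ and change its values at $(0,0)$ and $(0,\frac18)$ to $\frac14$. On each grid cell in a non-special tile the four values lie in an arc of length $\frac14$. For the two cells affected by the change this arc is $[0,\frac14]$. Give a grid point the pair of signs
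\[
\mu=(1,1),\ (1,0),\ (0,0),\ (0,1)\quad\text{if}\quad
\varphi\in[0,\tfrac14),\ [\tfrac14,\tfrac12),\ [\tfrac12,\tfrac34),\ [\tfrac34,1),\ \text{respectively.}
\]
An arc of length $\frac14$ meets only two cyclically consecutive quarters, and these agree in one sign. So all balanced cells lie in special tiles.

To meet the boundary conditions, add a column of grid points on the left and a row at the bottom. Each new point copies the signs of the nearest old point, after which we put $\mu_1:=0$ in the new column and $\mu_2:=0$ in the new row. We already have $\mu_1=1$ on the right side and $\mu_2=1$ on the top side. No new cell is balanced:
\begin{itemize}
\item on the corner cell $\mu_2=0$;
\item on the other new cells at the bottom $\mu_1=1$;
\item along the old left column $\mu_2$ changes only between the heights $\frac58$ and $\frac68$, and on the new cell between these heights $\mu_1=0$.
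\end{itemize}
After rescaling, $\mu$ is a sign map on $\{0,\dots,\Lambda\}^2$, where $\Lambda=8W+1$. It is computable in logarithmic space, since the flows through the sides of the tile in row $u$ and column $v$ are found by comparing $u$, $v$, the successor of $u$ and the predecessor of $v$. Any point of a balanced cell yields an end, by testing the at most two diagonal tiles that contain it.

\medskip\noindent
\emph{Step 3: folding.}
Put $b:=\lceil(\log_2\Lambda)/\kappa\rceil$, $D:=2^b$ and $R:=2D$. So $D^\kappa\ge\Lambda$ and $R=2^{O(g/\kappa)}$. For integers $a\ge0$ and $0\le e\le R+1$ let $h:=\lfloor a/2\rfloor$, let $\hat e$ be the point of $\{0,\dots,R-1\}$ nearest to $e-1$, and define
\[
f(a,e):=\begin{cases}hR+\hat e&\text{if $h$ is even,}\\ hR+R-1-\hat e&\text{if $h$ is odd,}\end{cases}
\qquad
\sigma(a,e):=\begin{cases}0&\text{if $e=0$,}\\ 0&\text{if $1\le e\le R$ and $a\equiv1,2\!\!\pmod 4$,}\\ 1&\text{otherwise.}\end{cases}
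\]

\begin{property}\label{prop:fold}
If $\sigma$ is not constant on $\{a,a+1\}\times\{e,e+1\}$, then the values of $f$ on this set differ by at most $1$.
\end{property}
\begin{proof}
If $a$ is even, then $a$ and $a+1$ have the same $h$ and the claim is clear. If $a\equiv1\pmod4$, then necessarily $e=R$, so $\hat e=R-1$ on the whole set, and $h$ is even. If $a\equiv3\pmod4$, then necessarily $e=0$, so $\hat e=0$ on the whole set, and $h$ is odd. In these two cases $f$ equals $hR+R-1$ at $a$ and $(h+1)R$ at $a+1$.
\end{proof}

For $z=(z_0,\dots,z_\kappa)\in Q_0:=\{0,\dots,4\}\times\{0,\dots,R+1\}^\kappa$ put $a_0:=z_0$ and $a_j:=f(a_{j-1},z_j)$. Let $\pi(z)$ be the point of $\{0,\dots,\Lambda\}$ nearest to $a_\kappa-2D^\kappa$. By induction, $z_0=0$ implies $a_j<2D^j$ and $z_0=4$ implies $a_j\ge4D^j$. So $\pi(z)=0$ in the first case and $\pi(z)=\Lambda$ in the second.

We assign signs to the points $(z,z')\in Q_0\times Q_0$. For $j\ge1$ the sign of the coordinate $z_j$ is $\sigma(a_{j-1},z_j)$, and analogously for $z'_j$. The signs of $z_0$ and $z'_0$ are the two components of $\mu(\pi(z),\pi(z'))$. By the above this is a sign map.

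Consider a balanced cell. By Property~\ref{prop:fold} and induction on $j$, each $a_j$ varies on it by at most $1$, and similarly for $z'$. So $(z,z')\mapsto(\pi(z),\pi(z'))$ maps it into a cell of the plane. That cell is balanced for $\mu$ and hence yields an end.

Finally, the binary expansion of $a_j$ arises from that of $a_{j-1}$ by deleting the last bit and appending the $b+1$ bits of $\hat z_j$, complemented if $h$ is odd. The parity of $h$ and the sign $\sigma(a_{j-1},z_j)$ depend on $a_{j-1}$ only through its last two bits. So one scan from left to right computes $a_\kappa$ and these signs in logarithmic space. The colour of $(z,z')$ is thus a composition of a fixed number of logarithmic space computations on strings of length $O(g)$, and is itself computable in logarithmic space. The $g^{O(1)}$ configurations of this computation, extended by a step counter, are the states of the required branching program.
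\end{proof}

Putting the three constructions together we obtain the following reduction.

\begin{lemma}\label{lem:main}
Consider an instance of END-OF-LINE with $g$ gates and an integer $1\le\kappa\le g$. In time $g^{O(1)}2^{O(g/\kappa)}$ one can construct a plain network with more than $\kappa$ nodes such that an end can be computed in polynomial time from each $(60\kappa)^{-1}$-well-supported equilibrium and from each $(180\kappa)^{-2}$-Nash equilibrium.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:hard} and~\ref{lem:sperner} give a $K$-program with $K=4\kappa+5$ that has at least $K$ rules. Take its network. As $6K<60\kappa$, Lemma~\ref{lem:run} turns a $(60\kappa)^{-1}$-well-supported equilibrium into a run, which yields a balanced cell and then an end. The second case reduces to the first by Lemma~\ref{lem:convert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
Our games are polymatrix games, and computing an exact mixed equilibrium of a polymatrix game is in PPAD \cite{EY10}. Hardness follows from Lemma~\ref{lem:main} with $\kappa=g$.
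\end{proof}

The hardness does not depend on the players having different product sets. In the network of a $K$-program halve all weights and thresholds, and offer each player its missing products with threshold $1$. These products always have regret at least $(1-\eta)/2$. So for $\eps<\eta/2$ each $\eps$-well-supported equilibrium of the new network is a $2\eps$-well-supported equilibrium of the old one.

\section{Approximate equilibria}\label{sec:approx}

By Theorem~\ref{thm:ppad} no algorithm finds $\eps$-Nash equilibria in time polynomial in $N$ and $1/\eps$, unless all problems in PPAD are solvable in polynomial time. We now show that each fixed $\eps\in(0,1)$ can be handled in polynomial time, and study how the degree of the polynomial depends on $\eps$.

\subsection{Upper bounds}

By \bfe{rounding} a distribution to multiples of $1/q$ we mean rounding each entry up or down so that the sum remains $1$. This is always possible, changes each entry by less than $1/q$, and does not enlarge the support.

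\begin{theorem}\label{thm:ws}
Every social network game on a simple cycle has an $\eps$-well-supported equilibrium with supports of size at most $\lceil2/\eps\rceil$. One can be found in time $m^{O(1/\eps)}N^{O(1)}$.
\end{theorem}
\begin{proof}
Round a mixed Nash equilibrium to multiples of $1/q$, where $q=\lceil2/\eps\rceil$. Each regret changes by at most $2/q\le\eps$. A player has at most $m^q$ strategies of this form, so it suffices to apply the cyclic search to them.
\end{proof}

For $\eps$-Nash equilibria much smaller supports suffice.

\begin{theorem}\label{thm:ne}
For each integer $k\ge1$, every social network game on a simple cycle has a $\frac{9}{2k^2}$-Nash equilibrium with supports of size at most $3k$. An $\eps$-Nash equilibrium can be found in time $m^{O(1/\sqrt{\eps})}N^{O(1)}$.
\end{theorem}
\begin{proof}
By compactness, the first claim is preserved under limits of weights and thresholds. So in proving it we may assume that all $w_i$ are positive, that each player $i$ has a unique product $d_i$ of least threshold, and that no subset of $P(i)$ has total cost exactly $1$, where the cost of a product $t\in P(i)$ is
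\[
c_i(t):=\bigl(\theta(i,t)-\theta(i,d_i)\bigr)/w_i .
\]
Note that $p_i(t,y)=w_i\,(y(t)-c_i(t))-\theta(i,d_i)$. Take a mixed Nash equilibrium $x$, with supports $S_i$.

\begin{property}\label{prop:supports}
All sets $S_i$ have the same size. Moreover, $|S_i\setminus S_{i+1}|\le1$ and $\sum_{t\in S_i}c_i(t)\le1$.
\end{property}
\begin{proof}
For $t\in S_i$ we have $x_{i-1}(t)-c_i(t)\ge x_{i-1}(d_i)\ge0$. This gives the bound on the costs and the inclusion $S_i\subseteq S_{i-1}\cup\{d_i\}$. Suppose that $|S_i|>|S_{i-1}|$. Then $S_i=S_{i-1}\cup\{d_i\}$ and $x_{i-1}(d_i)=0$. All products in $S_i$ have equal payoffs, so $x_{i-1}(t)=c_i(t)$ on $S_{i-1}$. Hence $S_{i-1}$ has total cost $1$ for player $i$, which we excluded. So the sizes do not increase along the cycle and are therefore equal. Finally $|S_i\setminus S_{i+1}|=|S_{i+1}\setminus S_i|\le1$.
\end{proof}

If the common size is at most $3k$, we are done. Otherwise put $C_i:=S_i\cap S_{i+1}$. Then $|C_i|\ge3k$, and $C_{i-1}\setminus C_i\subseteq S_i\setminus S_{i+1}$ has at most one element. Call $t\in C_i$ \bfe{light at $i$} if $c_i(t)+c_{i+1}(t)\le1/k$. The sum of $c_i+c_{i+1}$ over $C_i$ is at most $2$, so more than $k$ products are light at $i$.

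We go twice around the cycle and choose $k$-element sets $V_i\subseteq C_i$ for $i=0,\dots,2n$. (The indices of the sets $V_i$ are not reduced modulo $n$.) The set $V_0$ is arbitrary. If $V_{i-1}\subseteq C_i$, we put $V_i:=V_{i-1}$. Otherwise we replace the single element of $V_{i-1}\setminus C_i$ by a product outside $V_{i-1}$ that is light at $i$. To obtain a cyclic sequence we put
\[
T_i:=V_{n+i}\cup(V_i\cap V_{i+1}\cap\dots\cap V_n)\qquad(i=1,\dots,n).
\]
Then $T_i\subseteq C_i$ and $k\le|T_i|\le2k$. For $i\ge2$ we have
\[
T_i\setminus T_{i-1}\subseteq(V_{n+i}\setminus V_{n+i-1})\cup(V_i\setminus V_{i-1}),
\]
and since $V_n\subseteq T_n$, also $T_1\setminus T_n\subseteq V_{n+1}\setminus V_n$. So for every node $i$ the set $T_i\setminus T_{i-1}$ consists of at most two products, each of them light at $i$.

Let player $i$ use the distribution $y_i$ on $T_i$ given by
\[
y_i(t):=c_{i+1}(t)+\nu_i,\qquad\text{where }\ \nu_i:=\frac{1-\sum_{t'\in T_i}c_{i+1}(t')}{|T_i|}\in[0,1/k].
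\]
For $t\in P(i)$ the difference $y_{i-1}(t)-c_i(t)$ equals $\nu_{i-1}\ge0$ if $t\in T_{i-1}$, and $-c_i(t)\le0$ otherwise. So the products in $T_{i-1}$ have regret $0$ for player $i$, and any other product $t$ has regret at most $c_i(t)+1/k$. By the inequality of arithmetic and geometric means, the expected regret of player $i$ is at most
\[
\sum_{t\in T_i\setminus T_{i-1}}\Bigl(c_{i+1}(t)+\frac1k\Bigr)\Bigl(c_i(t)+\frac1k\Bigr)\le2\Bigl(\frac{3}{2k}\Bigr)^2=\frac{9}{2k^2}.
\]
This proves the first claim.

For the algorithm take $k=\lceil3/\sqrt{\eps}\rceil$. If $m<k$, use Lemma~\ref{lem:few}. Otherwise let $q:=2k^3$. Rounding the equilibrium from the first claim to multiples of $1/q$ increases each expected regret by at most $2/q+3k\cdot2/q\le4/k^2$, so the result is an $\eps$-Nash equilibrium. A player has at most $(m(q+1))^{3k}=m^{O(k)}$ strategies with support of size at most $3k$ and entries that are multiples of $1/q$. We apply the cyclic search to them.
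\end{proof}

\subsection{Lower bounds}

Example~\ref{ex:full} shows that the support sizes $O(1/\eps)$ and $O(1/\sqrt{\eps})$ are optimal up to constant factors. This limits only algorithms that enumerate supports. The next result applies to all algorithms.

\begin{theorem}\label{thm:eth}
The following statements hold already for plain networks on simple cycles.
\begin{enumerate}[(i)]
\item Assume ETH for PPAD and let $a\ge1$ and $0<\delta<\frac12$. No algorithm finds, given a network and $\eps$, an $\eps$-well-supported equilibrium in time $2^{O((1/\eps)^a)}N^{O((1/\eps)^{1-\delta})}$, or an $\eps$-Nash equilibrium in time $2^{O((1/\eps)^a)}N^{O((1/\eps)^{1/2-\delta})}$.
\item Assume, more strongly, that for some $\beta>0$ END-OF-LINE cannot be solved in time $O(2^{\beta g})$. Then there is $c>0$ such that for each sufficiently small fixed $\eps$ no algorithm finds an $\eps$-well-supported equilibrium in time $O(N^{c/\eps})$, or an $\eps$-Nash equilibrium in time $O(N^{c/\sqrt{\eps}})$.
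\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:main} with $\kappa=\lceil g^{1/(4a)}\rceil$, so that $N=2^{O(g/\kappa)}$. Run the supposed algorithm with $\eps=(60\kappa)^{-1}$ in the first case and with $\eps=(180\kappa)^{-2}$ in the second. In both cases we find an end in time
\[
2^{O(\kappa^{2a})}\,N^{O(\kappa^{1-\delta})}=2^{O(\sqrt g+g/\kappa^{\delta})}=2^{O(g^{1-\delta/(4a)})},
\]
contrary to the hypothesis.

(ii) Apply Lemma~\ref{lem:main} with the constant $\kappa=\lfloor1/(60\eps)\rfloor$ in the first case and $\kappa=\lfloor1/(180\sqrt{\eps})\rfloor$ in the second. The finitely many instances with $g<\kappa$ can be ignored. The supposed algorithm takes time $O(N^{360c\kappa})$. Together with the construction and the decoding it solves END-OF-LINE in time $2^{C(c+1/\kappa)g}$ times a polynomial in $g$, where $C$ is an absolute constant. For $c<\beta/(2C)$ and $\kappa>2C/\beta$ this is $O(2^{\beta g})$, a contradiction.
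\end{proof}

\section{Conclusions}

We examined how far the tractability of simple cycles, established in \cite{AS13} for pure equilibria, extends to mixed ones. Composing relations along the cycle still gives exact equilibria when there are few products, and approximate equilibria for each fixed $\eps$. In general the exact problem is PPAD-complete. Under ETH for PPAD the powers of $1/\eps$ in the exponents of both approximation schemes are optimal.

Our hard networks give each player a large product set. We do not know how the complexity grows with the size of the individual product sets between the logarithmic range, where the proof of Lemma~\ref{lem:few} gives a polynomial time algorithm, and the polynomial range used in Theorem~\ref{thm:ppad}.

\end{document}
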